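# Multiple roots of inverse probability weighting equations for non-ignorable missing data

Claude

*Autonomous unpublished manuscript*

> Numerical work has shown that inverse probability weighting (IPW) equations for non-ignorable missing data can have several roots. We ask whether the extra roots disappear in large samples, and how many there are. We study the just-identified equations under a logistic missingness model and a linear location-shift model for the respondents, whose covariates have all exponential moments and convex support. The moment-generating function (MGF) of the error is assumed finite near the true tilting parameter. The population equations then have exactly one root. For log-concave errors and an instrument of fixed strength, the sample root is unique with probability tending to one if and only if the MGF is finite on the whole line. At fixed strength, and without log-concavity, all spurious roots have effective sample sizes that are bounded in probability, which singles out the consistent root. For normal errors and an instrument coefficient $\kappa$, asymptotic uniqueness is equivalent to $\kappa^2\log n\to\infty$. If the respondents' covariates are also normal and the variables are standardized, the probability of multiple roots is $n^{-\kappa^2+o(1)}$ for fixed $\kappa$. In the same design with $\kappa=n^{-a}$, the number of roots is bounded in probability if and only if $a<1/4$, and for $a>1/4$ it grows like an explicit multiple of $(\log n)^{1/2}$.

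## 1. Introduction

An outcome $Y$ is non-ignorably missing when the chance of observing it depends on its own value. A standard analysis specifies a logistic model for this chance and uses an instrument, that is, a covariate that predicts $Y$ but is excluded from the missingness model. The parameters are estimated from inverse probability weighting (IPW) or calibration equations (Chang and Kott, 2008; Wang et al., 2014). The usual asymptotic theory describes the root near the truth. It does not say which other roots a numerical solver may find.

Li et al. (2023) drew attention to this difficulty. They reported multiple roots, observed that it is hard to choose among them, and attributed the instability to the implicit estimation of a moment-generating function (MGF). They then avoided the equations by modelling the respondents' outcomes as a location shift. Their illustration of two roots holds all parameters but one fixed, so it does not determine the number of roots of the full system. For related exponential equations in causal inference, Burgess et al. (2014) found by simulation that with a weak instrument the frequency of a unique solution changes little with the sample size.

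Small et al. (2000) review multiple roots in general. The classical counting result is due to Reeds (1985): the number of false maxima of the Cauchy location likelihood is asymptotically Poisson with mean $1/\pi$. For IPW equations, the closest work is that of Bücker (2026), who lets the relevance of the instrument tend to zero. He analyses the population effective sample size and shows that a confidence set can be scanned only over tilts of order $(\log n)^{1/2}$. We know of no previous result on the number of sample roots.

There is also related work in probability. Bovier et al. (2002) found the fluctuation regimes of the empirical normal MGF, and Kabluchko and Klimovsky (2014) described its complex zeros. Real zeros of random sums with fixed exponents are treated by Edelman and Kostlan (1995) and Aymone et al. (2023). In IPW equations the exponents are random, there is a drift, and nuisance parameters must be solved for at every value of the tilt.

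In this paper we count the roots under a linear version of the model of Li et al. (2023). The population root is unique in this model, so every additional root is caused by sampling (Section 2). We show that extra roots are governed by the gaps between the most extreme errors. This gives a criterion for uniqueness and a rule for choosing the root (Section 3). For normal errors we find the instrument strength needed for uniqueness. For a fully normal design we also find the decay exponent of the probability of multiple roots, and their number (Section 4). The proofs are in the Appendix.

## 2. Roots of the inverse probability weighting equations

Let $R=1$ if $Y$ is observed and $R=0$ otherwise. The covariate $W=(X^\top,Z)^\top$ is always observed, where $X\in\mathbb R^d$, $d\ge0$, and $Z$ is a scalar instrument. We assume that
$$
\mathrm{pr}(R=1\mid x,z,y)=\frac1{1+\exp(\alpha_0+x^\top\beta_0+\gamma_0y)}\tag{1}
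$$
and that, given $R=1$,
$$
Y=\xi_0+X^\top\xi_1+\kappa Z+\epsilon,\qquad \epsilon\text{ independent of }W,\qquad\kappa>0.\tag{2}
$$
Let $Q$ be the law of $W$ given $R=1$, let $K(\theta)=\log\mathbb E_Qe^{\theta^\top W}$, and let $M$ be the MGF of the error in (2).

**Assumption 1.** $Q$ is not concentrated on a hyperplane, $K$ is finite everywhere, and $M$ is finite near $\gamma_0$.

**Assumption 2.** The support of $Q$ is convex.

Assumption 2 is used only to show that spurious roots exist. Given $n$ independent observations, let $N_n$ be the number of solutions $(\alpha,\beta,\gamma)\in\mathbb R^{d+2}$ of
$$
\sum_{i=1}^n\{R_i\exp(\alpha+X_i^\top\beta+\gamma Y_i)+R_i-1\}(1,X_i^\top,Z_i)^\top=0.\tag{3}
$$

Label the respondents $1,\dots,m$, and let $\bar W=(\bar X^\top,\bar Z)^\top$ be the covariate mean of the *nonrespondents*. The first equation in (3) determines $\alpha$. With $\theta=((\beta+\gamma\xi_1)^\top,\kappa\gamma)^\top$, the others become
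$$
\sum_{i=1}^mw_iW_i=\bar W,\qquad w_i\propto\exp(\theta^\top W_i+\gamma\epsilon_i),\qquad\sum_{i=1}^mw_i=1.\tag{4}
$$
The $w_i$ are the normalized fitted odds of nonresponse.

Write $\theta_0$ for the true value of $\theta$. By (1), the law of $(W,\epsilon)$ among nonrespondents is that among respondents tilted by $\exp(\theta_0^\top W+\gamma_0\epsilon)$. Wherever $M(\gamma)<\infty$, the population version of (4) is therefore $\nabla K(\theta)=\nabla K(\theta_0)$. Its only solution is $\theta_0$.

The sample problem can be reduced to one dimension. Define
$$
F(\theta;p)=\sum_{i=1}^mp_ie^{\theta^\top(W_i-\bar W)},\qquad p_i(\gamma)=\frac{e^{\gamma\epsilon_i}}{\sum_je^{\gamma\epsilon_j}}.
$$
With probability tending to one, $\bar W$ is interior to the convex hull of $W_1,\dots,W_m$. Then $F\{\cdot\,;p(\gamma)\}$ is strictly convex and coercive, and its minimizer $\hat\theta(\gamma)$ is smooth in $\gamma$. This minimization is raking (Deville and Särndal, 1992) with base weights $p(\gamma)$. If $h(\gamma)$ denotes the last coordinate of $\hat\theta(\gamma)$, the roots of (3) correspond one-to-one to the solutions of
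$$
h(\gamma)=\kappa\gamma.\tag{5}
$$

There is also an observable version. For each $\gamma$, let $w_i(\gamma)\propto\exp(X_i^\top\beta+\gamma Y_i)$, with $\beta$ chosen so that $\sum w_i(\gamma)X_i=\bar X$, and put
$$
\Psi(\gamma)=\sum_iw_i(\gamma)Z_i-\bar Z.
$$
This is the derivative at $c=\kappa\gamma$ of the strictly convex function $c\mapsto\min_b\log F\{(b,c);p(\gamma)\}$, whose minimizer is $h(\gamma)$. Hence $\Psi(\gamma)$ has the sign of $\kappa\gamma-h(\gamma)$, and $N_n$ is the number of zeros of $\Psi$.

## 3. Instruments of fixed strength

### 3.1 Uniqueness of the root

**Theorem 1.** *Suppose that (1), (2) and Assumption 1 hold with $\kappa$ fixed.*

*(a) Suppose that each of $V=\epsilon$ and $V=-\epsilon$ is either bounded above or satisfies $\mathrm{pr}(V>t+c)/\mathrm{pr}(V>t)\to0$ as $t\to\infty$, for every $c>0$. Then $\mathrm{pr}(N_n=1)\to1$.*

*(b) Suppose that Assumption 2 holds and that $\epsilon$ has a density whose hazard function tends to $\lambda\in(0,\infty)$. Then, for every $k$ and every non-empty open interval $I\subset(\lambda,\infty)$,*
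$$
\liminf_{n\to\infty}\ \mathrm{pr}\{\text{at least }k\text{ roots of (3) have }\gamma\in I\}>0.
$$
*The same holds for the lower tail, with $-\gamma$ in place of $\gamma$.*

*(c) If Assumption 2 holds and $\epsilon$ has a log-concave density, then $\mathrm{pr}(N_n=1)\to1$ if and only if $M(t)<\infty$ for all real $t$.*

The condition in (a) is that of Gnedenko (1943) for the stability of sample extremes. It covers normal errors and finite normal mixtures. Part (b) covers logistic, Laplace and extreme-value errors.

**Remark 1.** Part (b) holds for every fixed $\kappa$, however large, and even when $\gamma_0=0$. The spurious roots stay at a finite distance. Restricting $\gamma$ to a compact interval does not remove them if that interval extends beyond $\lambda$.

### 3.2 Choice of the root

Define the effective sample size of a root as $\mathrm{ESS}=1/\sum_iw_i^2$, with $w_i$ as in (4). It can be computed without fitting (2).

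**Theorem 2.** *Suppose that (1), (2) and Assumption 1 hold with $\kappa$ fixed. With probability tending to one, (3) has a root that converges in probability to the true value, and its $\mathrm{ESS}$ tends to infinity in probability. The supremum of $\mathrm{ESS}$ over all other roots is $O_p(1)$. Consequently, the root with the largest $\mathrm{ESS}$ is consistent.*

The supremum is taken to be zero if there is no other root. The rule needs no preliminary estimator, tuning constant or compact parameter space, and no tail condition beyond Assumption 1.

## 4. Normal errors

In this section $\kappa=\kappa_n$ may be a bounded positive sequence. The law $Q$, the error law and the other parameters of (1) and (2) stay fixed.

### 4.1 Probability of multiple roots

**Theorem 3.** *Suppose that (1), (2) and Assumptions 1 and 2 hold, and that $\epsilon$ is normal with positive variance. Then*
$$
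\mathrm{pr}(N_n=1)\to1\quad\text{if and only if}\quad\kappa_n^2\log n\to\infty.
$$
*If $\kappa_n^2\log n$ is bounded, then $\liminf\mathrm{pr}(N_n\ge k)>0$ for every $k$.*

Instrument strength is usually measured by the concentration parameter $n\kappa_n^2$. Theorem 3 shows that uniqueness needs this parameter to be of larger order than $n/\log n$.

For sharper results we assume that $Q$ is also a nondegenerate normal law. Standardizing $X$, replacing $Z$ by its standardized residual on $X$, and rescaling $Y$ do not change $N_n$. We may therefore take $Q=N(0,I_{d+1})$ and $\epsilon\sim N(0,1)$, which we call the *normal design*. In this design $\kappa^2=\rho^2/(1-\rho^2)$, where $\rho$ is the respondents' partial correlation of $Y$ and $Z$ given $X$.

**Theorem 4.** *In the normal design with $\kappa$ fixed, both $\mathrm{pr}(N_n\ne1)$ and $\mathrm{pr}(N_n\ge2)$ equal $n^{-\kappa^2+o(1)}$.*

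The exponent does not depend on $d$ or on the parameters of (1). If the instrument explains 10% of the residual variance, it is $1/9$. Such slow decay agrees qualitatively with the simulations of Burgess et al. (2014), although their model is different.

### 4.2 Number of roots

**Theorem 5.** *Consider the normal design with $\kappa_n=n^{-a}$, $a>0$.*

*(a) If $a<1/4$, then $N_n=O_p(1)$. If $a\ge1/4$, then $N_n\to\infty$ in probability.*

*(b) In probability,*
$$
\frac{N_n}{(2\log n)^{1/2}}\to
\begin{cases}
0,&a\le1/4,\\
\{1-(2-4a)^{1/2}\}/\pi,&1/4<a<1/2,\\
1/\pi,&a\ge1/2.
\end{cases}
$$

*(c) If $a<1/2$, the $\gamma$-coordinate of the root with the smallest $|\gamma|$ converges in probability to $\gamma_0$.*

Thus for $1/4\le a<1/2$ a consistent root exists together with a diverging number of spurious ones.

**Remark 2.** The exponent $1/4$ has a simple interpretation. The function $\Psi$ is a drift of order $\kappa$, up to logarithmic factors, plus noise of order $\mathrm{ESS}^{-1/2}$. The noise changes sign at rate $1/\pi$ until $|\gamma|$ reaches $(\tfrac12\log n)^{1/2}$, and rarely afterwards. At that point $\mathrm{ESS}=n^{1/2+o(1)}$. The drift therefore dominates throughout the oscillating range only if $a<1/4$.

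## 5. Concluding remarks

Li et al. (2023) linked the instability of IPW methods to the MGF. For the multiple-root problem with log-concave errors, Theorem 1 turns that link into an equivalence. Theorems 3–5 show that even with normal errors a large sample gives little protection unless the instrument is strongly correlated with the outcome. In practice one can trace the scalar function $\Psi$ and compare the effective sample sizes of its zeros.

Our results are asymptotic, and we have not studied their accuracy by simulation. They concern the just-identified system (3), with the location shift imposed on the respondents. They do not cover over-identified moment methods or a location shift imposed on the full population. Theorems 4 and 5 are proved only for the normal design.

## Appendix: proofs

We condition on the response indicators and treat $m$ as non-random, with $m/n$ bounded away from 0 and 1. The probability that such bounds fail is exponentially small. By passing to subsequences we may assume that $\kappa_n$ converges. Then $\bar W\to W_*=(x_*^\top,z_*)^\top$ in probability. Being a value of $\nabla K$, the point $W_*$ is interior to the convex hull of the support of $Q$.

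Changing the signs of $Y,Z,\epsilon$ and $\gamma$ preserves the model, so statements for $\gamma\ge0$ have counterparts for $\gamma\le0$. We write $\ell=(2\log n)^{1/2}$, and $\|\cdot\|$ for the Euclidean norm on $\mathbb R^m$. The standard normal density, distribution function and survival function are $\varphi,\Phi,\bar\Phi$. The positive constants $c,C$ may change from line to line.

### A.1 Ordering the respondents by their errors

Relabel so that $\epsilon_1\ge\dots\ge\epsilon_m$, and put $\Delta=\epsilon_1-\epsilon_m$. The $W_i$ remain i.i.d. and independent of the errors, and $p(\gamma)$ is a non-increasing vector for $\gamma\ge0$.

By summation by parts, any non-increasing probability vector $p$ is a mixture of the uniform laws on $\{1,\dots,l\}$, with mixing weights $l(p_l-p_{l+1})$, where $p_{m+1}=0$. The components with $l\ge k$ add up to the vector with entries $\min(p_i,p_k)$. Its total mass is at least $p_k/p_1$.

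**Lemma 1.** *Suppose that Assumption 1 holds.*

*(a) If $f\ge0$ is $Q$-integrable, then $\sum p_if(W_i)=O_p(1)$ uniformly over non-increasing probability vectors $p$.*

*(b) There is a constant $C$ with the following property. For every $\varepsilon>0$ there is a $k$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$
|\hat\theta(\gamma)|\le C\{1+\gamma(\epsilon_1-\epsilon_k)\}\qquad\text{for all }\gamma\ge0.
$$

*(c) Suppose that $G_n$ is non-random and $G_n(\epsilon_1-\epsilon_k)=O_p(1)$ for every $k$. Then, for non-random intervals $I_n\subset[0,G_n]$,*
$$
\int_{I_n}|\hat\theta'|=O_p(1)\int_{I_n}\|p'\|,\qquad
\sup_{[0,G_n]}|\hat\theta'|=O_p(1)\,n^{-1/2}\Delta e^{G_n\Delta/2}.
$$

*Proof.* (a) The sum is at most $\sup_ll^{-1}\sum_{i\le l}f(W_i)$, which is $O_p(1)$ by the strong law.

(b) By compactness there is $c\in(0,1)$ with $Q\{u^\top(W-W_*)\ge2c\}\ge2c$ for every unit vector $u$. Apply the Glivenko–Cantelli theorem for half-spaces. For large $k$, with probability at least $1-\varepsilon$, the proportion of indices $i\le l$ with $u^\top(W_i-\bar W)\ge c$ is at least $c$, for all $u$ and all $l\ge k$. The indices with this property therefore have $p$-mass at least $cp_k/p_1$. Hence
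$$
1=F(0;p)\ge F(\hat\theta;p)\ge c\,e^{c|\hat\theta|}e^{-\gamma(\epsilon_1-\epsilon_k)},
$$
which gives the bound.

(c) By (b), $\hat\theta=O_p(1)$ uniformly on $[0,G_n]$. On the event used in (b), the Cauchy–Schwarz inequality gives
$$
u^\top\nabla^2F(\theta;p)u\ge(c^2p_k/p_1)^2/F(-\theta;p).
$$
By (a), the inverse Hessian is thus $O_p(1)$, uniformly for bounded $\theta$ and $\gamma\in[0,G_n]$.

Put $f_\theta(W)=(W-\bar W)e^{\theta^\top(W-\bar W)}$, and define the seminorm $\Omega(q)=\sup_{|\theta|\le B}|\sum q_if_\theta(W_i)|$. Differentiating $\sum p_if_{\hat\theta}(W_i)=0$ gives $|\hat\theta'|\le O_p(1)\Omega(p')$ whenever $|\hat\theta|\le B$.

Suppose that $q$ depends only on the errors and $\sum q_i=0$. Expand $f_\theta=\sum_\nu\theta^\nu g_\nu$ in powers of $\theta$. For bounded $\bar W$,
$$
\mathbb E\{\Omega(q)\mid\text{errors},\bar W\}\le\|q\|\sum_\nu B^{|\nu|}\|g_\nu\|_{L^2(Q)}\le C\|q\|.
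$$
The series converges because $(2B)^{|\nu|}|g_\nu(W)|\le|W-\bar W|e^{2B|W-\bar W|_1}$. The first claim follows from Fubini's theorem and Markov's inequality.

For the second claim, use $\Omega\{p'(\gamma)\}\le\Omega\{p'(0)\}+\int_0^{G_n}\Omega(p'')$, together with $|p_i'|\le\Delta p_i$, $|p_i''|\le\Delta^2p_i$ and $\|p\|^2\le p_1\le e^{\gamma\Delta}/m$. ∎

### A.2 Proofs of Theorems 1 and 3

**Lemma 2.** *Suppose that Assumption 1 holds, that $\Delta=o_p(\kappa_n\log n)$, and that $\epsilon_1-\epsilon_k$ and $\epsilon_{m-k+1}-\epsilon_m$ are $o_p(\kappa_n)$ for every $k$. Then $\mathrm{pr}(N_n=1)\to1$.*

*Proof.* By Lemma 1(b) applied to both tails, $|h(\gamma)|\le C+\kappa_n|\gamma|/2$ for all real $\gamma$, with probability tending to one. Hence (5) has a solution, and all solutions satisfy $|\gamma|\le2C/\kappa_n$. On this interval Lemma 1(c) gives
$$
\sup|h'|/\kappa_n=O_p(1)\,n^{-1/2}(\Delta/\kappa_n)e^{C\Delta/\kappa_n}=o_p(1).
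$$
So $\kappa_n\gamma-h(\gamma)$ is strictly increasing there. ∎

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $V=a_n(\epsilon-u_n)$, where $a_n>0$ and $\kappa_na_n\to c_0<\infty$. Suppose that $m\,\mathrm{pr}(V>x)\to e^{-x}$ for $x\ge0$, and that $m\,\mathbb E(e^{sV};V\le0)=O(1)$ for each $s>1$. Then, for every $k$ and every non-empty open interval $I\subset(1,\infty)$, the probability of at least $k$ roots with $\gamma/a_n\in I$ has a positive lower limit.*

*Proof.* Take $s_0<\dots<s_k$ in $I$. By polynomial interpolation, choose $\zeta_0,\dots,\zeta_k$ so that $\sum_l\zeta_le^{ls}$ alternates strictly in sign at these points. Let $q_0,\dots,q_d\in\mathbb R^d$ be the vertices of a simplex, with $\sum q_j=0$. After shrinking the $\zeta_l$ and $q_j$ by a common factor, Assumption 2 puts every $(x_*+q_j,z_*+\zeta_l)$ in the support of $Q$.

Consider the event that exactly $(d+1)(k+1)$ respondents have $V_i>0$, and that their values of $(X,Z,V)$ lie within $\delta$ of the points
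$$
(x_*+q_j,\ z_*+\zeta_l,\ L+l-c_0\zeta_l),\qquad0\le j\le d,\quad0\le l\le k,
$$
one for each pair $(j,l)$. By the Poisson limit theorem, its probability has a positive lower limit for every large $L$ and small $\delta$.

At $\gamma=a_ns$, the weights $w_i(\gamma)$ are proportional to
$$
\exp\{b^\top(X_i-\bar X)+s\kappa_na_n(Z_i-\bar Z)+s(V_i-L)\},\tag{6}
$$
where $b$ minimizes the sum of these terms. For the displayed points alone, the limiting terms are $e^{b^\top q_j}e^{ls}$. Their sum is uniquely minimized at $b=0$, and the corresponding $\Psi$ has the sign of $\sum_l\zeta_le^{ls}$.

Given the event, the other respondents are i.i.d., conditioned on $V\le0$. Multiply their terms (6) by $1+|Z_i-\bar Z|$, take the supremum over $|b|\le1$, and add. For bounded $\bar W$ and $s\in\{s_0,\dots,s_k\}$, the result has conditional mean at most $Ce^{-L}$.

Now take $L$ large and $\delta$ small. For large $n$, with conditional probability at least $1/2$, the convex sum of the terms (6) is uniformly close on $|b|\le1$ to its ideal version, at each of $s_0,\dots,s_k$. Its minimizer is then close to zero, and $\Psi$ has the ideal sign. Thus $\Psi$ changes sign at least $k$ times. ∎

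*Proof of Theorem 1.* (a) If $\epsilon$ is bounded above, its $k$ largest values converge to the endpoint. Otherwise let $u_n$ be its $(1-1/m)$-quantile. The tail condition gives $m\,\mathrm{pr}(\epsilon>u_n+c)\to0$ and $m\,\mathrm{pr}(\epsilon>u_n-c)\to\infty$ for every $c>0$. In both cases $\epsilon_1-\epsilon_k=o_p(1)$, and the lower tail is treated in the same way. The condition also makes $M$ finite everywhere, so $\Delta=o_p(\log n)$. Apply Lemma 2.

(b) Take $a_n=\lambda$, and choose $u_n$ with $m\,\mathrm{pr}(\epsilon>u_n)=1$. The first tail condition of Lemma 3 follows by integrating the hazard. L'Hôpital's rule gives $m\,\mathbb E(e^{sV};V\le0)\to1/(s-1)$. Apply Lemma 3.

(c) An unbounded tail of a log-concave law has a non-decreasing hazard. If the hazard tends to infinity, that tail satisfies the condition in (a), and $M$ is finite on the corresponding half-line. If it has a finite limit $\lambda$, then (b) applies, and $M$ is infinite beyond $\lambda$ on that side. ∎

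*Proof of Theorem 3.* We may take $\epsilon\sim N(0,1)$. The extreme spacings are $O_p(1/\ell)$ and $\Delta=O_p(\ell)$, so Lemma 2 applies when $\kappa_n\ell\to\infty$.

Along any subsequence on which $\kappa_n\ell$ has a finite limit, take $m\bar\Phi(u_n)=1$ and $a_n=u_n\sim\ell$. Mills' ratio gives $m\,\mathrm{pr}(V>x)\to e^{-x}$, and
$$
m\,\mathbb E(e^{sV};V\le0)\le\frac{m\varphi(u_n)}{(s-1)u_n}=O(1).
$$
Lemma 3 gives the remaining assertions. ∎

### A.3 Proof of Theorem 2

On a small compact neighbourhood of $(\theta_0,\gamma_0)$, the uniform law of large numbers shows that $\sum w_iW_i$ converges to $\nabla K(\theta)$ in $C^1$. Substitute $\gamma=\theta_{d+1}/\kappa$. Since $\nabla^2K$ is positive definite, with probability tending to one the map $\theta\mapsto\sum w_iW_i-\bar W$ is strictly monotone on a fixed ball $|\theta-\theta_0|\le\delta$ and points outwards on its boundary. It therefore has exactly one zero in the ball, and this zero is consistent. The unnormalized weights have an integrable envelope on the ball, so $\max w_i\to0$ in probability at this zero. Its ESS therefore diverges.

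Now consider any root with $|\theta-\theta_0|>\delta$ and $\gamma\ge0$. For some $c>0$, the function $K(\theta)-\theta^\top W_*$ exceeds its value at $\theta_0$ by at least $3c\delta$ on the boundary of the ball.

Let $\mathcal Q_k$ be the set of mixtures of the uniform laws on $\{1,\dots,l\}$, $l\ge k$. By the uniform strong law, for large $k$ and $n$ the following holds with probability at least $1-\varepsilon$: for every $q\in\mathcal Q_k$, $\log F(\cdot\,;q)$ is within $c\delta$ of $K(\theta)-\theta^\top W_*$ on the ball. Convexity then gives $|\nabla\log F(\theta;q)|\ge c$ everywhere outside the ball.

Apply this with $q_i\propto\min\{p_i(\gamma),p_k(\gamma)\}$. Writing $\tilde w_i=w_i\min(1,p_k/p_i)$, we obtain
$$
c\sum\tilde w_i\le\Big|\sum\tilde w_i(W_i-\bar W)\Big|.
$$
Since $\tilde w_i=w_i$ for $i\ge k$ and $\sum w_i(W_i-\bar W)=0$, it follows that
$$
c\,(1-k\max_iw_i)\le\max_iw_i\sum_{j\le k}|W_j-\bar W|.
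$$
Therefore
$$
\mathrm{ESS}\le(\max_iw_i)^{-2}\le\Big(k+c^{-1}\sum_{j\le k}|W_j-\bar W|\Big)^2.
$$
This bound is $O_p(1)$ and does not depend on the root. Roots with $\gamma\le0$ are handled by symmetry. ∎

### A.4 Proof of Theorem 4

Call an event *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Put $v=(1+\kappa^2)^{1/2}$ and $T=(\kappa Z+\epsilon)/v$. Here $W_*=\theta_0$, and $|\bar W-W_*|\le n^{-1/4}$ is overwhelming.

In the normal design, the first paragraph of A.3 applies on any fixed ball. The envelopes have moments of all orders, so a finite net and moment inequalities make the required approximations overwhelming. Thus, for any large fixed $B$, the following event is overwhelming:
$$
\text{exactly one root has }|\theta|\le B,\quad\text{it has }\gamma<\gamma_0+1,\quad\text{and }\Psi(\gamma_0+1)>0.\tag{7}
$$
The last assertion holds because $h(\gamma_0+1)$ is close to $\kappa\gamma_0$.

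*Upper bound.* Fix a small $\delta>0$, and let $\mathcal E=\{\max_i|\epsilon_i|\le(1-2\delta)v\ell\}$. Then
$$
\mathrm{pr}(\mathcal E^c)\le2n^{1-(1-2\delta)^2v^2}.
$$
For $\theta\ne0$ and $\gamma=\theta_{d+1}/\kappa$, put
$$
t=(|\theta|^2+\gamma^2)^{1/2},\qquad L_i=\theta^\top W_i/|\theta|,\qquad S_i=(\theta^\top W_i+\gamma\epsilon_i)/t.
$$
Since $|\theta|\ge\kappa|\gamma|$, we have $S_i=rL_i\pm(1-r^2)^{1/2}\epsilon_i$ with $r\ge\kappa/v$. Let $C_0=|\theta_0|+1$ and $H(x)=m^{-1}\sum(L_i-C_0)1(S_i\ge x)$. By (4), a root satisfies
$$
0\ge m^{-1}\sum(L_i-C_0)e^{tS_i}=\int_{-\infty}^\infty te^{tx}H(x)\,dx.\tag{8}
$$
We bound $H$ from below in three ways, uniformly in $\theta$.

First, on $\mathcal E$ the inequality $L_i<C_0$ implies $S_i\le C_0+(1-2\delta)\ell$. Hence $H(x)\ge0$ for $x\ge(1-\delta)\ell$ and large $n$.

Second, for $x\ge x_1=(C_0+1)v/\kappa$,
$$
\mathbb EH(x)=r\varphi(x)-C_0\bar\Phi(x)\ge\bar\Phi(x).
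$$
Let $P_m$ be the empirical law of the $(W_i,\epsilon_i)$, and $P$ their true law. For a Vapnik–Chervonenkis class of sets, the relative deviation inequalities give $|P_mD-PD|\le y(PD)^{1/2}+y^2$ for all $D$ in the class, except with probability at most $Cm^Ce^{-my^2/4}$ (Boucheron et al., 2005, Section 5.1). Apply this to intersections of two half-spaces, with $y=m^{-1/2}\log n$. Integrate over the level sets of $L$, using the overwhelming bound $\max|W_i|\le\log n$. This gives, overwhelmingly,
$$
|H(x)-\mathbb EH(x)|\le C(\log n)^3\big[\{\bar\Phi(x)/n\}^{1/2}+1/n\big].
$$
Since $n\bar\Phi\{(1-\delta)\ell\}\ge n^\delta$ for large $n$, we get $H(x)\ge\bar\Phi(x)/2$ on $[x_1,(1-\delta)\ell]$.

Third, $H(x)\ge-C_0-m^{-1}\sum|W_i|\ge-C_1$ for all $x$, overwhelmingly.

The integral in (8) is thus at least
$$
e^{tx_1}\{-C_1+\tfrac12\bar\Phi(x_1+1)(e^t-1)\},
$$
which is positive once $t$ exceeds a constant $B$. All roots then have $|\theta|\le B$. By (7), $\mathrm{pr}(N_n\ne1)\le\mathrm{pr}(\mathcal E^c)+O(n^{-A})$ for every $A$.

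*Lower bound.* Use the original labels of the respondents. Let $\mathcal B_i$ be the event that

- $|X_i-x_*|\le\ell^{-2}$, $Z_i-z_*\in[-3,-2]$ and $T_i\ge(1+2\delta)\ell$;
- $|T_j|\le(1+\delta)\ell$ and $|Z_j|\le2\ell$ for all $j\ne i$;
- the convex hull of the $X_j$, $j\ne i$, contains the ball of radius 2 about $x_*$.

The last two requirements are independent of the first and have probability tending to one. The $\mathcal B_i$ are disjoint, so their union has probability $n^{1-(1+2\delta)^2v^2+o(1)}$.

On $\mathcal B_i$, when $|\bar W-W_*|\le n^{-1/4}$, some probability vector $q$ satisfies $\sum q_jX_j=\bar X$ and $1-q_i\le2\ell^{-2}$. Non-negativity of the Kullback–Leibler divergence of $q$ from $w(\gamma)$ gives, for $\gamma>0$,
$$
\sum_jw_j(\gamma)(T_i-T_j)\le\sum_jq_j(T_i-T_j)+\frac{\log m}{v\gamma}.
$$
The gaps $T_i-T_j$, $j\ne i$, are positive and within a factor $C/\delta$ of each other. Thus $1-w_i(\gamma)\le C\ell^{-2}/\delta$ for large $\gamma$, and $\Psi(\gamma)\le-2+O(1/\ell)<0$. Together with (7), this gives a second root. Letting $\delta\downarrow0$ in both bounds proves the theorem. ∎

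### A.5 Proof of Theorem 5

**Step 1: the central root.** Let $a<1/2$ and $0<2\delta<1/2-a$. Since $\Delta\le2\ell$ with probability tending to one, Lemma 1(c) gives
$$
\sup_{|\gamma|\le\delta\ell}|h'(\gamma)|=O_p(\ell n^{-1/2+2\delta})=o_p(\kappa).
$$
Also $\nabla F\{\theta_0;p(0)\}=O_p(n^{-1/2})$, so the Hessian bound in Lemma 1 gives $h(0)=\kappa\gamma_0+o_p(\kappa)$. Hence, with probability tending to one, (5) has exactly one solution with $|\gamma|\le\delta\ell$, and it tends to $\gamma_0$. This proves (c).

**Step 2: a conditionally Gaussian process.** With $v$ and $T$ as in A.4, put $U=(Z-\kappa\epsilon)/v$, so that $vZ=\kappa T+U$. Among respondents, $(X,T,U)$ is standard normal. The tilt in (1) does not involve $U$, so the nonrespondent means satisfy $\bar T\to\gamma_0$ in probability and $\bar U=O_p(n^{-1/2})$.

We use the parameter $t=v\gamma=s\ell$ and count the zeros with $t\ge0$. The weights $w_i(t)\propto\exp\{b(t)^\top X_i+tT_i\}$ do not involve the $U_i$. Order the respondents so that $T_1>T_2>\cdots$. Lemma 1 applies with $(X,T,b)$ in place of $(W,\epsilon,\hat\theta)$ and with $p_i(t)\propto e^{tT_i}$.

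Put $\sigma=\|w\|$. Let $A_1(t)$ and $A_2(t)$ be the means of $T$ under the weights $w_i$ and $w_i^2/\sigma^2$, respectively. Write $\mathrm{sd}_2$ for a standard deviation under the latter weights. Then $v\Psi/\sigma=\mu+G$, where
$$
\mu(t)=\frac{\kappa\{A_1(t)-t_1\}}{\sigma(t)},\qquad t_1=\bar T+\frac{\bar U}\kappa,\qquad G(t)=\sum_i\frac{w_i(t)}{\sigma(t)}U_i.
$$
Differentiating $\sum w_iX_i=\bar X$ shows that $A_1'$ is the $w$-variance of $T+b'^\top X$. Hence $A_1$ is non-decreasing.

Let $\mathcal F$ be generated by the respondents' $(X_i,T_i)$ and the nonrespondents' variables. Given $\mathcal F$, $G$ is a smooth centred Gaussian process with unit variance. Its derivative has standard deviation $\chi(t)=\mathrm{sd}_2(T+b'^\top X)$. Rice's formula (Azaïs and Wschebor, 2009, Chapter 3) gives the mean number of zeros in an interval $I$ as $\int_I\varphi(\mu)\,\mathbb E|\mu'+\chi N(0,1)|\,dt$. Thus the number $N(I)$ of these zeros satisfies
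$$
\mathbb E\{N(I)\mid\mathcal F\}\le\int_I\varphi(\mu)|\mu'|+\frac1\pi\int_Ie^{-\mu^2/2}\chi.\tag{9}
$$

**Step 3: estimates for the weights.** Fix $\bar s>1$ and a small $\delta>0$. The following estimates are uniform over the stated parts of $0\le s\le\bar s$. By Lemma 1(a,b), $b(t)=O_p(1)$, and the second moments of $X$ under both sets of weights are $O_p(1)$.

Let $\Lambda(b,t)=\log(m^{-1}\sum e^{b^\top X_i+tT_i})$. For bounded $b$ and $s\le1-\delta$,
$$
\Lambda(b,t)=(|b|^2+t^2)/2+O_p(n^{-c}),\tag{10}
$$
and the first two derivatives of the remainder obey the same bound.

To prove (10), we use the inequality $\mathbb E|\sum\eta_i|^q\le2\sum\mathbb E|\eta_i|^q$, valid for independent centred variables and $1\le q\le2$ (von Bahr and Esseen, 1965). Apply it to
$$
m^{-1}\sum_ie^{b^\top X_i+tT_i-(|b|^2+t^2)/2}-1
$$
and to its derivatives up to order $d+3$. Their $q$th absolute moments are at most $C\ell^Cn^{-(q-1)\{1-q(1-\delta)^2\}}$, and the exponent of $n$ is negative for $q>1$ close to 1. On a unit cube, the supremum of a function is bounded by a constant times the sum of the $L^1$ norms of its derivatives of orders $0,\dots,d+1$. Only $O(\ell)$ cubes are needed, so (10) follows.

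Since $\nabla_b\Lambda\{b(t),t\}=\bar X$, for $s\le1-\delta$ we obtain
$$
b=\bar X+O_p(n^{-c}),\qquad b'=O_p(n^{-c}),\qquad A_1=t+O_p(n^{-c}).\tag{11}
$$
Similarly, for $t,t'\le(1/2-\delta)\ell$,
$$
A_2=2t+O_p(n^{-c}),\qquad\mathrm{corr}\{G(t),G(t')\mid\mathcal F\}=e^{-(t-t')^2/2}+o_p(1).\tag{12}
$$

The derivative $\partial_t\Lambda$ increases in $t$ and is at most $T_1$, and $T_1\le\ell$ with probability tending to one. Since $\delta$ in (10) is arbitrary, $\partial_t\Lambda/\ell=\min(s,1)+o_p(1)$ for all $s\ge0$ and bounded $b$. Integrate this, and use $\sigma^2=m^{-1}e^{\Lambda(2b,2t)-2\Lambda(b,t)}$. We get
$$
A_j/\ell=\min(js,1)+o_p(1)\quad(j=1,2),\qquad\sigma=n^{-\psi(s)+o_p(1)},\tag{13}
$$
where $\psi(s)=1/2-s^2$ for $s\le1/2$ and $\psi(s)=\{(1-s)_+\}^2$ for $s\ge1/2$.

Define $s_a\in[0,1)$ by $\psi(s_a)=\min(a,1/2)$, and take $\delta$ so small that $s_a+\delta<1-\delta$. By (13), with probability tending to one,
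$$
|\mu|\ge n^c\quad(\delta\le s\le s_a-\delta),\qquad|\mu|\le n^{-c}\quad(s_a+\delta\le s\le\bar s).\tag{14}
$$

For $s>1/2$ we use the representation $\bar\Phi(T_k)=\Gamma_k/\Gamma_{m+1}$, where the $\Gamma_k$ are the arrival times of a unit Poisson process. Put $D_k=\ell(T_1-T_k)$. The normal hazard is increasing. At $T_k$, for fixed $k$, it is asymptotic to $\ell$, and at $T_1$ it is eventually below $\ell$. Hence, almost surely,
$$
D_k\to\log(\Gamma_k/\Gamma_1),\qquad D_k\ge\log(\Gamma_k/\Gamma_1)\quad\text{for all }k\le m\text{ and large }n.\tag{15}
$$
For $s\ge1/2+\delta$ it follows that $\sum_kD_k^2e^{-2sD_k+B|X_k|}=O_p(1)$ for each $B$. Therefore $\mathrm{sd}_2(T)=O_p(1/\ell)$. The same calculation with $b=0$ gives $\|(p/\|p\|)'\|=O_p(1/\ell)$.

By convexity of $\Lambda(0,\cdot)$, the norm $\|p\|\le1$ is non-decreasing in $t$. So $\int\|p'\|=O_p(1)$ over $[(1/2+\delta)\ell,\bar s\ell]$. Lemma 1(c), (11) and the inequality $\chi\le\mathrm{sd}_2(T)+O_p(1)|b'|$ now give
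$$
\int_0^{\bar s\ell}|b'|=O_p(1),\qquad\int_{(1/2+\delta)\ell}^{\bar s\ell}\chi=O_p(1).\tag{16}
$$
For $s\le3/4$, (11) gives $A_2'=2\,\mathrm{sd}_2(T)^2+o_p(1)$. By the Cauchy–Schwarz inequality and (13),
$$
\int_I\chi\le|I|+o_p(\ell)\qquad\text{for intervals }I\subset[0,3\ell/4].\tag{17}
$$

**Step 4: the upper bound.** The first integral in (9) is the total variation of $\Phi(|\mu|)$, a function with values in $[1/2,1]$. It is at most $1/2$ plus twice the positive variation, and hence at most
$$
\frac12+2\int_I\varphi(\mu)\frac\kappa\sigma\,dA_1+2\int_I\varphi(\mu)|\mu|\,\{(\log\sigma)'\}_-\,dt.\tag{18}
$$
Here $(\log\sigma)'=A_2-A_1+O_p(1)|b'|$. For $s\le1-\delta$ we have $(A_2-A_1)_-=O_p(n^{-c})$. This follows from (11) and (12) when $s\le1/4$, and from (13) otherwise. For larger $s$, $|\mu|\le n^{-c}$ and $A_2-A_1=O_p(\ell)$. By (16), the last integral in (18) is therefore $O_p(1)$.

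The first integrand in (18) is at most $1/|A_1-t_1|$. If $a<1/2$, then $t_1\to\gamma_0$, and its integral over $[\delta\ell,\bar s\ell]$ is $O_p(1)$. The remaining interval $[0,\delta\ell]$ is covered by Step 1. If $a\ge1/2$, then $\kappa\le m^{-1/2}\le\sigma$, so the integrand is also at most 1. Its integral over $[0,\bar s\ell]$ is then $O_p(\log\ell)$.

Let $N^+$ be the number of zeros in $[\delta\ell,\bar s\ell]$ if $a<1/2$, and in $[0,\bar s\ell]$ otherwise. Apply (14), (16) and (17), with arbitrarily small margins, to the second integral in (9). This gives
$$
\mathbb E(N^+\mid\mathcal F)\le\pi^{-1}(1/2-s_a)_+\,\ell+o_p(\ell).\tag{19}
$$
If $a<1/4$, then $s_a>1/2$, and we may assume that $s_a-\delta>1/2+\delta$. The same estimates then give $\mathbb E(N^+\mid\mathcal F)=O_p(1)$.

**Step 5: distant zeros.** We show that all positive zeros are bounded by $O_p(\ell)$. Realize all sample sizes on one probability space, using (15), one i.i.d. sequence $(X_k,U_k)$, and almost surely convergent nonrespondent means. The proof of Lemma 1(b) then holds almost surely for large $n$, with a random $k$.

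Suppose that, along a subsequence, there are zeros $t_n=s_n\ell$ with $s_n\to\infty$. By Lemma 1(b) and (15), $b(t_n)/s_n$ is bounded, so we may assume that it converges to some $\tilde b$. The weights satisfy
$$
w_k\propto\exp\big[s_n\{b(t_n)^\top X_k/s_n-D_k\}\big].
$$
Almost surely, $|X_k|+|U_k|=O\{(\log k)^{1/2}\}$ and $D_k\ge\log k-O(1)$. Hence
$$
\sum_{k\notin J}w_k(1+|X_k|+|U_k|)\to0,
$$
where $J$ is the finite set of maximizers of $\tilde b^\top X_k-\log\Gamma_k$. Almost surely no $d+2$ of the points $(X_k,\log\Gamma_k)$ lie on a hyperplane, so $|J|\le d+1$.

The drift $\kappa(A_1-\bar T)-\bar U$ tends to zero, because $\max_k|T_k|=O(\ell)$. The root equations therefore place $(x_*,0)$ in the convex hull of at most $d+1$ of the independent normal vectors $(X_k,U_k)\in\mathbb R^{d+1}$. This has probability zero. So zeros beyond $\bar s\ell$ occur with arbitrarily small limiting probability when $\bar s$ is large.

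Together with Steps 1 and 4 and symmetry, this proves $N_n=O_p(1)$ for $a<1/4$. It also proves (b) for $a\le1/4$.

**Step 6: the lower bound.** Let $a>1/4$. Place a grid of mesh $\tau$ on $I=[(s_a+\delta)\ell,(1/2-\delta)\ell]$. By (12) and (14), the conditional probability of a sign change across a cell tends uniformly to $\pi^{-1}\arccos(e^{-\tau^2/2})$. The conditional covariance of the indicators for two cells at distance at least $r$ is at most $\varepsilon(r)+o_p(1)$, where $\varepsilon(r)\to0$ as $r\to\infty$. By Chebyshev's inequality, the number of sign changes is
$$
|I|\left\{\frac{\arccos(e^{-\tau^2/2})}{\pi\tau}+o_p(1)\right\}.
$$
Letting $\tau$ and the margins of $I$ tend to zero gives $N^+/\ell\ge\nu-o_p(1)$, where $\nu=(1/2-s_a)/\pi$. By (19),
$$
\mathbb E\{(N^+/\ell-\nu)_+\mid\mathcal F\}\le\mathbb E\{(\nu-N^+/\ell)_+\mid\mathcal F\}+o_p(1)=o_p(1).
$$
Thus $N^+/\ell\to\nu$ in probability. The negative half-line contributes the same amount, and $s_a=\{(1/2-a)_+\}^{1/2}$. This completes the proof of (b), and shows that $N_n\to\infty$ for $a>1/4$.

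Finally, let $a=1/4$, so that $s_a=1/2$. For fixed $s,s'\in(1/2,1)$, (14) gives $\mu\to0$ at $s\ell$ and $s'\ell$. By (11), (15) and dominated convergence,
$$
\mathrm{corr}\{G(s\ell),G(s'\ell)\mid\mathcal F\}\to\frac{\zeta(s+s')}{\{\zeta(2s)\zeta(2s')\}^{1/2}},\qquad\zeta(u)=\sum_ke^{2x_*^\top X_k}\Gamma_k^{-u}.
$$
Here $\zeta$ is a weighted version of the Poisson zeta function of Kabluchko and Klimovsky (2014). By the strong law and summation by parts, $(u-1)\zeta(u)$ tends almost surely to a positive constant as $u\downarrow1$.

Take $s_j=1/2+\delta^j$ for $j=1,\dots,k$. The limiting correlations between distinct points tend to zero as $\delta\downarrow0$. The $k$ signs therefore approach independent fair signs as first $n\to\infty$ and then $\delta\downarrow0$. Since $k$ is arbitrary, $N_n\to\infty$ in probability. ∎
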